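\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{mathptmx}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Draw regions of percolation games]{Draw regions of percolation games on rooted, edge-weighted random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Galton--Watson tree whose edges carry independent weights $-1$, $0$, $+1$ with probabilities $p_{-1}$, $p_0$, $p_1$. Two players alternately move a token away from the root and collect the weights of the edges they use. A player wins when her capital reaches $\kappa$, and loses when it reaches $0$ or when she cannot move. Karmakar, Podder, Roy and Sadhukhan gave criteria for this game to have no draws, and conjectured that the \emph{draw region}, the set of weight laws for which draws occur under a fixed offspring distribution, is monotone. We construct examples that limit how far such results can go. For $\kappa\ge4$, every weight law other than the constants $\pm1$ produces draws under some two-point offspring distribution; this is false for $\kappa=2,3$. For $\kappa\ge3$, the draw region can meet any finitely many prescribed lines $p_1=\text{constant}\in(0,1)$ while being confined to arbitrarily thin strips around them and an arbitrarily small neighbourhood of the corner $p_{-1}=1$. Hence monotonicity can fail at any interior point of the parameter triangle, and a single offspring distribution can have arbitrarily many phase transitions. For $\kappa=3$, every closed subset of the triangle containing that corner is a Hausdorff limit of draw regions. We also prove the second conjecture of the same authors, an inequality between two draw probabilities for $\kappa=3$.
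\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $T$ be a rooted Galton--Watson tree with offspring distribution $\chi$, and give its edges independent weights in $\{-1,0,1\}$ with law $\bp=(p_{-1},p_0,p_1)$. In the game introduced by Karmakar, Podder, Roy and Sadhukhan \cite{KPRS}, two players with initial capitals $i$ and $j$ take turns to move a token from a vertex to one of its children. The mover adds the weight of the traversed edge to her capital. She wins on reaching a target $\kappa$, and she loses on reaching $0$ or on finding the token at a leaf. We write $d_{i,j}$ for the probability that neither player can force a win. This paper is about the \emph{draw region} $\D_\kappa(\chi)$, the set of $\bp$ for which some $d_{i,j}$ is positive.

The results of \cite{KPRS} suggest that draws are caused by edges of weight $0$ and destroyed by the other edges. For $\kappa=3$, it is shown there that the binary tree has no draws when $p_{-1}:p_0:p_1=1:\alpha:\alpha^2$ with $\alpha$ small or large, and that neither the binary tree nor the Poisson$(2)$ tree has draws when $p_0=0$. On the basis of simulations with $\kappa=3$, it is conjectured in \cite[\S5]{KPRS} that, for every fixed $\chi$, draws persist when $p_1$ and $p_{-1}$ are decreased. Two questions arise. Is there a condition on the weights alone, such as $p_1\ge0.99$, that excludes draws for every $\chi$? And what can be said about the shape of $\D_\kappa(\chi)$ without assumptions on $\chi$?

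We summarize our answers informally. Theorem~\ref{thm:every} shows that for $\kappa\ge4$ there is no such condition, apart from the trivial $p_1=1$ and $p_{-1}=1$. When $p_0>0$, the probability $d_{1,\kappa-1}$ can even be made arbitrarily close to $1$, although the second player is a single $+1$ edge away from victory. For $\kappa=3$, draws can be produced whenever $p_0>0$. Theorem~\ref{thm:small} shows that non-trivial conditions on the weights do exist for $\kappa=2$, and for $\kappa=3$ with $p_0=0$.

Theorems~\ref{thm:strips} and~\ref{thm:islands} concern the second question. Outside an arbitrarily small neighbourhood of the corner $p_{-1}=1$, the draw region can be concentrated near prescribed parallel lines when $\kappa\ge3$, and near prescribed points with distinct values of $p_1$ when $\kappa=3$. So for $\kappa=3$, the case that was simulated, the draw region can approximate any closed set containing that corner. Finally, Theorem~\ref{thm:ineq} proves the other conjecture of \cite[\S5]{KPRS}, that $d_{1,2}\ge d_{2,1}$ when $\kappa=3$.

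\subsection{Organization of the rest of the paper}
Earlier work is discussed in \S\ref{sec:lit}, and the model is defined in \S\ref{sec:model}. The results are stated in \S\ref{sec:main}, and \S\ref{sec:disc} explains the mechanism behind them and their scope. The proofs are in \S\ref{sec:proofs}.

\section{Literature review and motivations for studying the draw region}\label{sec:lit}

Holroyd and Martin \cite{HM} studied games on unweighted Galton--Watson trees. Their normal game is the case $p_0=1$ of ours. They showed that draws occur exactly when the second iterate of $1-G$ has more than one fixed point, where $G$ is the generating function of $\chi$. They also observed that the draw probability is not monotone in $\chi$, and built families of offspring distributions with a discontinuous transition, or with a continuous transition followed by a jump \cite[Proposition~4]{HM}. These are the closest precedents for our examples. The difference is that in \cite{HM} the whole family of offspring distributions is chosen freely. Here a single $\chi$ is chosen, and the dependence on the parameters is dictated by the rules. Multi-type versions of the games of \cite{HM} were studied by Podder \cite{Pod}.

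Percolation games with traps and targets were introduced on lattices in \cite{HMM} and carried over to Galton--Watson trees in \cite{KPRS0}, which is the case $\kappa=2$ of the present game. The draw region for $\kappa=2$ is computed in \cite{KPRS0} and \cite[Theorem~4.4]{KPRS} for binomial, Poisson and negative binomial offspring, and for offspring supported on $\{0,d\}$. For general $\kappa$, \cite{KPRS} derives the recurrence relations on which all our proofs rest. For $\kappa=3$ it gives sufficient conditions, depending on $\chi$, for the absence of draws \cite[Theorems~4.5 and~4.6]{KPRS}. The examples of draws that it proves for $\kappa=3$ have $p_1=0$ or $p_{-1}=0$, and are inherited from $\kappa=2$. More recently, Angel, Ray and Spinka \cite{ARS} studied a game with $\pm1$ edge-weights on regular trees, in which the weights go into a common total and the question is the behaviour of the value.

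We point out that the monotonicity conjecture, read literally, already conflicts with \cite[Theorem~4.4(iv)]{KPRS}. For $\kappa=2$, $\chi(0)=0.1$, $\chi(100)=0.9$ and $p_1=0$, that criterion gives draws at $p_0=0.1$ and none at $p_0=1$. Such an example leaves open whether some weaker regularity holds in general, such as monotonicity in $p_1$ alone, connectedness, or a bound on the number of transitions. Our results exclude each of these for every $\kappa\ge3$.

\section{Model description}\label{sec:model}

Let $\chi$ be a probability distribution on $\{0,1,2,\dots\}$ with $\chi(0)<1$, and let $G(x)=\sum_m\chi(m)x^m$. Let $\Delta$ be the triangle of probability vectors $\bp=(p_{-1},p_0,p_1)$, with the distance $\max\{|p_0-p_0'|,|p_1-p_1'|\}$. Its \emph{interior} consists of the vectors with three positive coordinates. Each edge of the Galton--Watson tree independently receives the weight $w\in\{-1,0,1\}$ with probability $p_w$, and both players see the whole weighted tree.

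Fix an integer $\kappa\ge2$ and $i,j\in\{1,\dots,\kappa-1\}$. The token starts at the root, the first player has capital $i$, and the second has capital $j$. Moves alternate as described in \S\ref{sec:intro}. If a move brings the mover's capital to $\kappa$ she wins, and if it brings it to $0$ she loses. Otherwise the turn passes to her opponent, who loses if the token is at a leaf. Let $w_{i,j}$ and $\ell_{i,j}$ be the probabilities that the first and the second player, respectively, can force a win. We set $d_{i,j}=1-w_{i,j}-\ell_{i,j}$ and
\[
\D_\kappa(\chi)=\{\bp\in\Delta:\ d_{i,j}>0\text{ for some }i,j\in\{1,\dots,\kappa-1\}\}.
\]
By \cite[Theorem~4.2(i)]{KPRS}, if $\bp\in\D_\kappa(\chi)$ lies in the interior of $\Delta$, then \emph{all} the $d_{i,j}$ are positive.

\section{Main results of this paper}\label{sec:main}

We begin by fixing the weights and choosing the tree.

\begin{theorem}\label{thm:every}
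Let $\bp\in\Delta$.
\begin{enumerate}
\item If $p_0>0$, then for every $\delta>0$ there is a $\chi$, supported on two positive integers, such that $d_{\kappa-2,\kappa-1}>0$ for every $\kappa\ge3$, and $d_{1,\kappa-1}>1-\delta$ for every $\kappa\ge4$.
\item If $p_0=0$ and $0<p_1<1$, then there is a $\chi$, supported on two positive integers, such that $d_{1,\kappa-1}>0$ for every $\kappa\ge4$.
\end{enumerate}
Consequently, for $\kappa\ge4$, the vector $\bp$ lies in $\D_\kappa(\chi)$ for some $\chi$ if and only if $p_1<1$ and $p_{-1}<1$.
\end{theorem}

The next result shows that the existence of draws in (i) does not extend to $\kappa=2$, and that (ii) does not extend to $\kappa=3$.

\begin{theorem}\label{thm:small}
For every $\chi$, all the draw probabilities vanish in each of the following cases:
\begin{enumerate}
\item $\kappa=2$ and $p_0\le p_1$;
\item $\kappa=3$, $p_0=0$ and $p_{-1}<3^{-2/3}=0.4807\ldots$
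\end{enumerate}
\end{theorem}

We now ask for one offspring distribution whose draw region has a prescribed shape.

\begin{theorem}\label{thm:strips}
Let $0<\pi_1<\dots<\pi_m<1$ and $\delta\in(0,1)$. There is a finitely supported $\chi$ such that, for every $\kappa\ge3$,
\begin{enumerate}
\item $\D_\kappa(\chi)$ contains every $\bp$ with $p_1\in\{\pi_1,\dots,\pi_m\}$ and $p_0\ge\delta$;
\item every $\bp\in\D_\kappa(\chi)$ with $p_{-1}\le1-\delta$ satisfies $|p_1-\pi_h|<\delta$ for some $h$.
\end{enumerate}
\end{theorem}

For $\kappa=3$, each strip can be cut down to a neighbourhood of one point.

\begin{theorem}\label{thm:islands}
Let $\bp^{(1)},\dots,\bp^{(m)}$ be interior points of $\Delta$ with distinct $p_1$-coordinates, and let $\delta\in(0,1)$. There is a finitely supported $\chi$ such that
\begin{enumerate}
\item $\D_3(\chi)$ contains $\bp^{(1)},\dots,\bp^{(m)}$;
\item every $\bp\in\D_3(\chi)$ with $p_{-1}\le1-\delta$ is at distance less than $\delta$ from some $\bp^{(h)}$.
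\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The following hold with finitely supported offspring distributions.
\begin{enumerate}
\item Let $\kappa\ge3$, let $\bp'$ be any interior point of $\Delta$, and let $\delta>0$. For some $\chi$, all the $d_{i,j}$ are positive at $\bp'$, and all vanish whenever $p_1\le p_1'-\delta$ and $p_{-1}\le p_{-1}'$.
\item Let $\kappa\ge3$ and $m\ge1$, and take a closed segment in the interior of $\Delta$ along which $p_1$ is not constant. For some $\chi$, this segment meets at least $m$ connected components of $\D_\kappa(\chi)$.
\item Every closed subset of $\Delta$ that contains the corner $p_{-1}=1$ is a limit, in the Hausdorff distance, of sets $\D_3(\chi)$.
\end{enumerate}
\end{corollary}

Our last result is the second conjecture of \cite[\S5]{KPRS}.

\begin{theorem}\label{thm:ineq}
If $\kappa=3$, then $d_{1,2}\ge d_{2,1}$ for every $\chi$ and every $\bp\in\Delta$.
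\end{theorem}

\section{Discussions pertaining to the results of \S\ref{sec:main}}\label{sec:disc}

We first give a heuristic account of the draws in Theorem~\ref{thm:every}(i); the proofs do not rely on it. Suppose that $p_0,p_1>0$, that a small fraction $\alpha\ll1/k$ of the vertices have $k$ children, and that the others have $M$ children. Let a player with capital $\kappa-2$ face an opponent with capital $\kappa-1$. She must move to a child from which no $+1$ edge leaves. We choose $M$, exponentially large in $k$, so that she typically has about $\lambda\log k$ such children. Each of them has $k$ children in turn. If she reaches one along a $+1$ edge, she almost certainly wins at her next turn. If she reaches it along a $0$ edge, she wins only if all $k$ replies are winning for her. The probability $x$ that she fails to win therefore satisfies, roughly,
\[
x\approx\alpha+k^{-\lambda(p_1+p_0e^{-ckx})}
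\]
for a constant $c>0$. If $\lambda p_1<1<\lambda(p_1+p_0)$, this equation has one solution far below $1/k$ and another far above it, and the gap between them is the probability of a draw. The two players play different roles here, which is impossible when $\kappa=2$.

The expected number of usable children is exponentially sensitive to $p_1$, so this mechanism operates only in a thin strip. We superpose copies of it at different exponential scales to prove Theorem~\ref{thm:strips}. For Theorem~\ref{thm:islands} we weaken each copy until the second solution barely exists, and arrange that it survives longest at the prescribed value of $p_0$.

Theorem~\ref{thm:every} shows that the hypothesis on $\chi$ in \cite[Theorem~4.6(i)]{KPRS} cannot be removed for any weight law $p_{-1}:p_0:p_1=1:\alpha:\alpha^2$ with $\alpha>0$. By Theorem~\ref{thm:small}(ii), the hypothesis on $\chi$ in \cite[Corollary~1]{KPRS} can be removed when $p_{-1}<3^{-2/3}$, whereas by Theorem~\ref{thm:every}(ii) no such statement holds for $\kappa\ge4$ and $0<p_{-1}<1$.

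Our examples have very large degrees, and they do not decide whether the draw region is monotone for Poisson, binomial or regular trees. We also leave open whether Theorem~\ref{thm:islands} holds for $\kappa\ge4$, and whether the exception near $p_{-1}=1$ is needed.

\section{Formal proofs}\label{sec:proofs}

\subsection{Notations and the recurrence relations}
Throughout \S\ref{sec:proofs} we write
\[
p=p_1,\qquad r=p_0,\qquad q=p_{-1},\qquad n=\kappa-1,\qquad u_{i,j}=1-w_{i,j},\qquad \psi(t)=G(1-t).
\]
The function $\psi$ is decreasing and convex on $[0,1]$, with $\psi(0)=1$. For an $n\times n$ matrix $X=(x_{i,j})$ with entries in $[0,1]$, put
\[
\tau_{i,j}(X)=p\,x_{j,i+1}+r\,x_{j,i}+q\,x_{j,i-1},\qquad\text{where } x_{j,0}=0,\ x_{j,n+1}=1 .
\]
Define matrices $L^{(\nu)}=(\ell^{(\nu)}_{i,j})$ and $U^{(\nu)}=(u^{(\nu)}_{i,j})$ by $\ell^{(0)}_{i,j}=0$, $u^{(0)}_{i,j}=1$ and
\begin{equation}\label{rec}
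\ell^{(\nu+1)}_{i,j}=\psi\big(\tau_{i,j}(U^{(\nu)})\big),\qquad u^{(\nu+1)}_{i,j}=\psi\big(\tau_{i,j}(L^{(\nu)})\big).
\end{equation}
It is proved in \cite[\S\S6.1--6.2]{KPRS} that $L^{(\nu)}$ increases to $L=(\ell_{i,j})$ and $U^{(\nu)}$ decreases to $U=(u_{i,j})$. In particular,
\begin{equation}\label{fix}
\ell_{i,j}=\psi(\tau_{i,j}(U)),\qquad u_{i,j}=\psi(\tau_{i,j}(L)),\qquad d_{i,j}=u_{i,j}-\ell_{i,j}.
\end{equation}
By induction on $\nu$, the entries of each of these matrices $X$ are non-increasing in $i$ and non-decreasing in $j$, while $\tau_{i,j}(X)$ is non-decreasing in $i$ and non-increasing in $j$. We refer to this as the \emph{ordering} of the entries.

With $d_{j,0}=d_{j,n+1}=0$, set
\[
e_{i,j}=\tau_{i,j}(U)-\tau_{i,j}(L)=p\,d_{j,i+1}+r\,d_{j,i}+q\,d_{j,i-1}.
\]
If $e_{i,j}>0$, let $s_{i,j}$ be the absolute slope of the chord of $\psi$ over $[\tau_{i,j}(L),\tau_{i,j}(U)]$; it equals $|\psi'(t)|$ for some $t$ in this interval. If $e_{i,j}=0$, let $s_{i,j}=0$. In both cases,
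\begin{equation}\label{chord}
d_{i,j}=s_{i,j}\,e_{i,j}.
\end{equation}
For $\kappa=3$ we have
\begin{equation}\label{e3}
e_{1,1}=pd_{1,2}+rd_{1,1},\quad e_{1,2}=pd_{2,2}+rd_{2,1},\quad e_{2,1}=rd_{1,2}+qd_{1,1},\quad e_{2,2}=rd_{2,2}+qd_{2,1}.
\end{equation}
If $p=1$ or $q=1$, the game ends within $2\kappa$ moves, so there are no draws.

The following lemma gives a criterion for draws whose hypotheses do not involve $\kappa$.

\begin{lemma}\label{lem:crit}
Let $\kappa\ge3$, $0\le a\le1-p$ and $0\le b\le1$.
\begin{enumerate}
\item If $\psi\big((p+r)\psi(p+a)\big)\le a$, then $\ell_{i,j}\le a$ for all $i,j$.
\item If $\psi\big(p\psi(p)+(1-p)\psi(p+rb)\big)\ge b$, then $u_{n-1,n}\ge b$. If moreover $\kappa\ge4$, then $u_{1,n}\ge\psi(\psi(p+rb))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that all entries of $L^{(\nu)}$ are at most $a$, as they are for $\nu=0$. Then $\tau_{i,j}(L^{(\nu)})\le p+a$, so all entries of $U^{(\nu+1)}$ are at least $\psi(p+a)$. Hence $\tau_{i,j}(U^{(\nu+1)})\ge(p+r)\psi(p+a)$, and all entries of $L^{(\nu+2)}$ are at most $a$.

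(ii) Suppose that $u^{(\nu)}_{n-1,n}\ge b$, as it is for $\nu=0$. For $j\le n-1$, the ordering gives $u^{(\nu)}_{j,n}\ge b$, and so $\ell^{(\nu+1)}_{n,j}\le\psi(p+rb)$. Also $\ell^{(\nu+1)}_{n,n}\le\psi(p)$. Thus $\tau_{n-1,n}(L^{(\nu+1)})\le p\psi(p)+(1-p)\psi(p+rb)$, and $u^{(\nu+2)}_{n-1,n}\ge b$. In the limit, $u_{n-1,n}\ge b$ and $\ell_{n,j}\le\psi(p+rb)$ for $j\le n-1$. If $n\ge3$, it follows that $\tau_{1,n}(L)=p\ell_{n,2}+r\ell_{n,1}\le\psi(p+rb)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}
In both parts $p<1$. For a large integer $k$, and for $\alpha\le1/k$ and a constant $\lambda>0$ specified below, put
\[
\eps=\alpha(1-p)^k,\qquad M=\lceil\lambda\eps^{-1}\log k\rceil,\qquad \chi(k)=\alpha,\qquad\chi(M)=1-\alpha .
\]
Thus $\psi(t)=\alpha(1-t)^k+(1-\alpha)(1-t)^M$. For fixed $z\ge0$ and $c\in(0,1)$, as $k\to\infty$,
\begin{equation}\label{twofacts}
(1-t)^M=k^{-\lambda z+o(1)}\ \text{ if }t=(z+o(1))\eps,\qquad\qquad (1-t)^M\le\eps^2\ \text{ if }t\ge\eps^{c}.
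\end{equation}
None of the error terms below depends on $\kappa$ or $\nu$.

\subsubsection{Proof of part (i)}
Since $r>0$, we can choose $\lambda>0$ and $\gamma\in(0,1)$ with $\lambda p<1-\gamma$ and $\lambda(p+r)>1+\gamma$. Take $\alpha=k^{-1-\gamma}$, $a=2\alpha$ and $b=k^{-1+\gamma}$.

As $ka\to0$, we have $\psi(p+a)\ge(1-o(1))\eps$. Hence, for large $k$,
\[
\psi\big((p+r)\psi(p+a)\big)\le\alpha+k^{-\lambda(p+r)+o(1)}\le a .
\]
Next, $rb\ge1/k\ge\eps^{1/(1+\gamma)}$ for large $k$, so \eqref{twofacts} gives $\psi(p+rb)\le\eps e^{-rk^\gamma}+\eps^2\le2\eps/k$. Moreover $p\psi(p)=(p+o(1))\eps$, by \eqref{twofacts} if $p>0$ and trivially if $p=0$. Hence
\[
\psi\big(p\psi(p)+(1-p)\psi(p+rb)\big)\ge k^{-\lambda p+o(1)}\ge b .
\]
Lemma~\ref{lem:crit} gives $d_{n-1,n}\ge b-a>0$ for all $\kappa\ge3$. For $\kappa\ge4$ it gives
\[
d_{1,n}\ge\psi(2\eps/k)-a\ge(1-\alpha)(1-2M\eps/k)-a,
\]
and the right side tends to $1$.

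\subsubsection{Proof of part (ii)}
Now $r=0$, $q=1-p$ and $n\ge3$. We follow the recurrence around the cycle of pairs $(1,n)$, $(n-1,1)$, $(2,n-1)$, $(n,2)$, using
\[
\tau_{n-1,1}(X)\ge px_{1,n},\quad \tau_{2,n-1}(X)=px_{n-1,3}+qx_{n-1,1},\quad \tau_{n,2}(X)=p+qx_{2,n-1},\quad \tau_{1,n}(X)=px_{n,2}.
\]
Take $\beta=q/4$ and $\alpha=\beta/k$, and note that $p(1+\beta)<1-3\beta$. Put
\[
z_-=\exp\big(-\beta e^{-\beta(1-3\beta)}\big)<z_+=\exp\big(-\beta e^{-\beta(1-2\beta)}\big).
\]
Choose $\lambda>0$ and $\gamma\in(0,1)$ with $\lambda pz_-<1-\gamma$ and $\lambda pz_+>1$. Since $\eps$ is exponentially small in $k$, \eqref{twofacts} shows that, locally uniformly in $y>0$,
\begin{equation}\label{caseii}
\psi(y\alpha)=(e^{-\beta y}+o(1))\,\alpha,\qquad \psi(p+qy\alpha)=(e^{-\beta y}+o(1))\,\eps .
\end{equation}

Suppose that $\ell^{(\nu)}_{1,n}\le(1+\beta)\alpha$. By the ordering, all entries of $L^{(\nu)}$ are at most $2\alpha$. So $u^{(\nu+1)}_{n-1,j}\ge\alpha(1-2\alpha)^k\ge(1-2\beta)\alpha$ for every $j$. By \eqref{caseii} and \eqref{twofacts} we obtain, in turn,
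\[
\ell^{(\nu+2)}_{2,n-1}\le\big(e^{-\beta(1-2\beta)}+o(1)\big)\alpha,\qquad u^{(\nu+3)}_{n,2}\ge(z_+-o(1))\eps,\qquad \ell^{(\nu+4)}_{1,n}\le\alpha+k^{-\lambda pz_++o(1)}\le(1+\beta)\alpha .
\]
By induction from $\nu=0$, all entries of $L$, and hence of every $L^{(\nu)}$, are at most $(1+\beta)\alpha$ when $k$ is large.

Suppose next that $u^{(\nu)}_{1,n}\ge k^{-1+\gamma}$. Then $\ell^{(\nu+1)}_{n-1,1}\le\alpha e^{-pk^\gamma}+\eps^2=o(\alpha)$. Together with the bound just proved, this gives $\tau_{2,n-1}(L^{(\nu+1)})\le p(1+\beta)\alpha+o(\alpha)\le(1-3\beta)\alpha$. We obtain, in turn,
\[
u^{(\nu+2)}_{2,n-1}\ge\big(e^{-\beta(1-3\beta)}-o(1)\big)\alpha,\qquad \ell^{(\nu+3)}_{n,2}\le(z_-+o(1))\eps,\qquad u^{(\nu+4)}_{1,n}\ge k^{-\lambda pz_-+o(1)}\ge k^{-1+\gamma}.
\]
By induction, $u_{1,n}\ge k^{-1+\gamma}$. Thus $d_{1,n}\ge k^{-1+\gamma}-(1+\beta)\beta/k>0$ for large $k$.

Parts (i) and (ii) cover all $\bp$ except those with $p=1$ or $q=1$, for which there are no draws. This proves the last assertion.\qed

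\subsection{Proof of Theorem~\ref{thm:small}}
By convexity, the absolute slope of a chord of $\psi$ does not decrease when an endpoint is moved to the left.

(i) Suppose that $d_{1,1}>0$. Then $rs_{1,1}=1$ by \eqref{chord}, so $r>0$. Comparison with the chord over $[0,p+ru_{1,1}]$ gives $s_{1,1}\le1/(p+ru_{1,1})<1/r$, a contradiction.

(ii) Suppose that some $d_{i,j}$ is positive. As $r=0$, \eqref{chord} and \eqref{e3} show that all four are positive, that $pq>0$, and that
\begin{equation}\label{product}
(ps_{1,1})\cdot(ps_{1,2})\,(q^2s_{2,1}s_{2,2})=1 .
\end{equation}
We have $\ell_{1,1}=\psi(pu_{1,2})$ and $\ell_{1,2}=\psi(pu_{2,2})$, and therefore $u_{2,2}\le\psi(p)\le\ell_{1,1}\le\ell_{1,2}<u_{1,2}$. Comparing the chord over $[p\ell_{1,2},pu_{1,2}]$ with the chord over $[pu_{2,2},pu_{1,2}]$, we get
\[
ps_{1,1}\le\frac{\ell_{1,2}-\ell_{1,1}}{u_{1,2}-u_{2,2}}\le1 .
\]
Put $z=1-\tau_{2,2}(L)=q(1-\ell_{2,1})\in(0,q]$, so that $u_{2,2}=G(z)$. Comparison with the chord over $[0,pu_{2,2}]$ gives
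\[
ps_{1,2}\le\frac{1-\ell_{1,2}}{u_{2,2}}\le\frac{1-\ell_{2,1}}{u_{2,2}}=\frac{z}{qG(z)}.
\]
Since $\tau_{2,1}(L)\ge\tau_{2,2}(L)$, both $s_{2,1}$ and $s_{2,2}$ are at most $G'(z)$. By the Cauchy--Schwarz inequality, $G'(z)^2\le G(z)\sum_{m\ge1}\chi(m)m^2z^{m-2}$. The left side of \eqref{product} is thus at most
\[
q\sum_{m\ge1}\chi(m)m^2z^{m-1}\le\sum_{m\ge1}\chi(m)m^2q^m .
\]
This is less than $1$, because $m^{1/m}\le3^{1/3}$ for all positive integers $m$. We have a contradiction.\qed

\subsection{An offspring distribution with many scales}\label{sec:constr}
Theorems~\ref{thm:strips} and~\ref{thm:islands} use the same construction. Its \emph{data} are numbers
\[
0<\pi_1<\dots<\pi_m<1,\qquad c_1>\dots>c_m>0,\qquad A_h>0,\quad\theta_h>0,\quad V_h\ge0\qquad(1\le h\le m).
\]
We put
\[
\rho_h=\frac{c_h}{1-\pi_h},\qquad S_h=V_h+\sum_{h'<h}(A_{h'}+V_{h'}).
\]
Let $I_h(t)=\mu_h-c_h\log(1-t)$, where $0=\mu_1<\dots<\mu_m$ are determined by requiring $I_h=I_{h+1}$ at $t=(\pi_h+\pi_{h+1})/2$. Each difference $I_{h+1}-I_h$ is strictly decreasing and each $I_h$ is strictly increasing. Therefore
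\begin{equation}\label{lines}
I_h(\pi_h)<I_{h'}(\pi_h)\ \text{ for }h'\ne h,\qquad\qquad 0<I_1(\pi_1)<\dots<I_m(\pi_m).
\end{equation}
For a large integer $N$, define
\begin{gather*}
k_h=\lceil c_hN\rceil,\qquad\alpha_h=N^{-2}e^{-\mu_hN},\qquad\eps_h=\alpha_h(1-\pi_h)^{k_h},\qquad M_h=\lceil\theta_h/\eps_h\rceil,\\
\eta=e^{-N^2},\qquad M_\infty=\lceil\eta^{-2}\rceil,\qquad R=\lfloor\sqrt N\rfloor .
\end{gather*}
Note that $\eps_h=\exp(-NI_h(\pi_h)+o(N))$. Let $E_h$ be the set of the $R$ powers of $2$ in the interval $(2^{-2R}/\eps_h,\,2^{-R}/\eps_h]$, and put
\[
\psi_0(t)=\sum_{h=1}^m\alpha_h(1-t)^{k_h},\qquad \Phi_h(t)=\frac1R\sum_{M\in E_h}(1-t)^M .
\]
We define $\chi_N$ through its generating function:
\begin{equation}\label{psiN}
\psi(t)=\eta+\psi_0(t)+\frac1N\sum_{h=1}^m\Big[A_h(1-t)^{M_h}+V_h\Phi_h(t)\Big]+\omega(1-t)^{M_\infty}.
\end{equation}
Here $\omega=1-O(1/N)$ is chosen so that $\psi(0)=1$. For large $N$, this is a finitely supported probability distribution.

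Fix $\delta\in(0,1)$. From now on $N$ is large. The constants implicit in $O$, $\gtrsim$ and $\asymp$ may depend on $\delta$ and the data, but not on $N$, $\kappa$ or $\bp$, and the same holds for the meaning of ``large''.

We record three estimates. First, every degree in \eqref{psiN} other than $0,k_1,\dots,k_m$ is at least $e^{cN}$, for some $c>0$. Any such degree $M$ satisfies $M(1-t)^{M-1}\le\eta$ for $t\ge N^{-3}$. Hence
\begin{equation}\label{est1}
\eta+\psi_0(t)\le\psi(t)\le2\eta+\psi_0(t)=O(N^{-2}),\qquad|\psi'(t)|\le\eta+|\psi_0'(t)|=O(N^{-1})\qquad(t\ge N^{-3}).
\end{equation}
Second,
\begin{equation}\label{est2}
(1-t)^{M_\infty}\le M_\infty(1-t)^{M_\infty-1}\le\eta\qquad(t\ge\delta\eta).
\end{equation}
Third, for all $t\in[0,1]$,
\begin{equation}\label{est3}
t|\Phi_h'(t)|\le\frac1R\sum_{s\ge1}2^ste^{-2^{s-1}t}\le\frac4R\sum_{s\ge1}\int_{2^{s-2}t}^{2^{s-1}t}e^{-x}\,dx\le\frac4R .
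\end{equation}

\begin{lemma}\label{lem:limits}
For each $h$, as $N\to\infty$,
\[
\eps_h^{-1}\psi(\pi_h+y/N)\to e^{-\rho_hy}\quad(y\in\mathbb R),\qquad\qquad N\psi(\eps_hz)\to S_h+A_he^{-\theta_hz}\quad(z>0).
\]
Both limits hold locally uniformly, together with the first derivatives in $y$ and $z$.
\end{lemma}

\begin{proof}
At $t=\pi_h+y/N$, the $h$-th term of $\psi_0$ is $(e^{-\rho_hy}+o(1))\eps_h$. The other terms of $\psi_0$ are $o(\eps_h)$ by \eqref{lines}, and $0\le\psi-\psi_0\le2\eta=o(\eps_h)$ by \eqref{est1}. This gives the first limit.

At $t=\eps_hz$, the terms of \eqref{psiN} outside the sum over $h$ contribute $O(N^{-2})$, by \eqref{est2}. By \eqref{lines}, $M_{h'}\eps_h$ tends to $0$, $\theta_h$ or $\infty$ according as $h'<h$, $h'=h$ or $h'>h$. Similarly, since $2^{2R}=e^{o(N)}$, the product $M\eps_h$ tends uniformly over $M\in E_{h'}$ to $0$ if $h'\le h$, and to $\infty$ if $h'>h$. This gives the second limit.

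Finally, if differentiable convex functions converge pointwise on an open interval to a differentiable function, then they and their derivatives converge locally uniformly \cite[Theorems~10.8 and~25.7]{Roc}.
\end{proof}

Call a pair $(i,j)$ \emph{exposed} if $j=n$ and $i\le n-1$, and \emph{ordinary} otherwise.

\begin{lemma}\label{lem:local}
Let $\chi=\chi_N$ with $N$ large, let $\kappa\ge3$, and let $q\le1-\delta$.
\begin{enumerate}
\item We have $u_{i,j}=O(N^{-1})$ for all pairs. For ordinary pairs, $u_{i,j}=O(N^{-2})$ and $s_{i,j}=O(N^{-1})$.
\item If $\bp\in\D_\kappa(\chi_N)$, then $p=\pi_h+O(N^{-1})$ for some $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, a bound on $x_{i,j}$ is asserted for both $\ell_{i,j}$ and $u_{i,j}$, and a bound on $t_{i,j}$ for both $\tau_{i,j}(L)$ and $\tau_{i,j}(U)$. By the ordering and $p+r\ge\delta$, a lower bound on $x_{j,i}$ gives $\delta$ times that lower bound on $t_{i,j}$.

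(i) Since $\psi\ge\eta$, we have $x_{i,j}\ge\eta$ and $t_{i,j}\ge\delta\eta$ for all pairs. So $x_{i,j}=O(1/N)$ by \eqref{psiN} and \eqref{est2}. For $i\le n-1$, it follows that $t_{i,j}=O(1/N)$, and hence
\[
x_{i,j}\ge\alpha_1\big(1-O(1/N)\big)^{k_1}\gtrsim N^{-2}.
\]
Consequently $t_{i,j}\gtrsim N^{-2}$ whenever $j\le n-1$. The same bound holds for $t_{n,n}$. Indeed, if $p\ge1/N$ then $t_{n,n}\ge p$. If $p<1/N$, then $t_{n,n}=O(1/N)$, so $x_{n,n}\gtrsim N^{-2}$ as above, and so $t_{n,n}\gtrsim N^{-2}$. Thus $t_{i,j}\ge N^{-3}$ for all ordinary pairs, and \eqref{est1} completes the proof of (i).

(ii) Put $\zeta=\eta+\psi_0(p)=O(N^{-2})$. By (i),
\[
(1-p)\big(1-O(1/N)\big)\le1-t_{n,j}\le1-p .
\]
All degrees in $\psi_0$ are $O(N)$, so \eqref{est1} gives $x_{n,j}\asymp\zeta$ for every $j$. Hence $t_{i,n}\asymp\zeta$ for every exposed pair $(i,n)$.

Let $D=\max_{i,j}d_{i,j}$, and suppose that $D>0$. Since $e_{n,j}\le(1-p)D$, \eqref{chord} and \eqref{est1} give
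\[
d_{n,j}\le\big(\eta+(1-p)|\psi_0'(p)|\big)D\le\big(\eta+k_1\psi_0(p)\big)D=O(N\zeta)\,D .
\]
For ordinary pairs, $d_{i,j}\le s_{i,j}D<D$. The maximum is therefore attained at an exposed pair $(i,n)$, and
\[
D=d_{i,n}\le s_{i,n}\max_jd_{n,j}=O(N\zeta)\,s_{i,n}D .
\]
So there is a $t\ge\delta\eta$ with $t\asymp\zeta$ and $Nt|\psi'(t)|\gtrsim1$. On the other hand, \eqref{est2}, \eqref{est3} and the bound $|\psi_0'|=O(1/N)$ yield
\[
Nt|\psi'(t)|\le O(N^{-2})+O(1/R)+\sum_{h=1}^mA_hM_ht\,e^{-M_ht/2}.
\]
Hence $M_ht\asymp1$ for some $h$, that is, $\zeta\asymp\eps_h$. As $\eta=o(\eps_h)$ and $\psi_0(\pi_h)\sim\eps_h$, this says that $\psi_0(p)\asymp\psi_0(\pi_h)$. Finally, $\psi_0(t'')\le e^{-k_m(t''-t')}\psi_0(t')$ whenever $0\le t'\le t''\le1$, as one sees term by term. Therefore $k_m|p-\pi_h|=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strips}}
Take $V_h=0$ for all $h$, and choose the remaining data for $h=1,\dots,m$ in this order. At stage $h$, the number $S_h$ is already determined. First choose $c_h>0$, smaller than $c_{h-1}$ if $h>1$, and then $B_h>S_h+1$, so that
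\[
(\pi_h+\delta)e^{-\rho_h(S_h+1)}>\pi_h+\tfrac{2\delta}3,\qquad e^{-\rho_h\delta B_h}<\tfrac\delta3 .
\]
Then choose $\theta_h$ with $e^{\theta_h\delta/6}>B_h$, and set $A_h=e^{\theta_h(\pi_h+\delta/2)}$. We take $\chi=\chi_N$ with $N$ large. Part (ii) follows from Lemma~\ref{lem:local}(ii).

For part (i), let $p=\pi_h$ and $r\ge\delta$, and put $a=(S_h+1)/N$ and $b=B_h/N$. By Lemma~\ref{lem:limits},
\begin{align*}
N\psi\big((p+r)\psi(p+a)\big)&\le N\psi\big((p+\delta)\psi(p+a)\big)\\
&\to S_h+A_h\exp\big(-\theta_h(\pi_h+\delta)e^{-\rho_h(S_h+1)}\big)<S_h+e^{-\theta_h\delta/6}<S_h+1,\\
N\psi\big(p\psi(p)+(1-p)\psi(p+rb)\big)&\ge N\psi\big(p\psi(p)+\psi(p+\delta b)\big)\\
&\to S_h+A_h\exp\big(-\theta_h(\pi_h+e^{-\rho_h\delta B_h})\big)>e^{\theta_h\delta/6}>B_h .
\end{align*}
The two sequences whose limits we took do not depend on $r$ or $\kappa$. So for large $N$, Lemma~\ref{lem:crit} gives $d_{n-1,n}\ge b-a>0$ simultaneously for all $h$, all $r\ge\delta$ and all $\kappa\ge3$.\qed

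\subsection{Proof of Theorem~\ref{thm:islands}}
For $\kappa=3$, the recurrence inside a strip reduces in the limit to a map of one variable. It is a variant of the doubly exponential map that governs the normal game on Poisson trees and the Karp--Sipser algorithm \cite{HM,KS}. We first show that it can be tuned to have several fixed points only when $r$ is near a prescribed value.

\begin{lemma}\label{lem:scalar}
Given $\pi,r_*,\delta>0$, there are $C,H,\theta_*>0$ such that the functions
\[
f_{r,\theta}(y)=C+H\exp\big(-\theta(\pi+re^{-ry})\big)
\]
have the following properties.
\begin{enumerate}
\item There are $0<y_1<y_2$ with $f_{r_*,\theta_*}(y_1)<y_1$ and $f_{r_*,\theta_*}(y_2)>y_2$.
\item If $r\ge0$, $|r-r_*|\ge\delta$ and $\theta>0$, then $f_{r,\theta}$ has at most one fixed point, and $f_{r,\theta}'<1$ at any fixed point.
\end{enumerate}
\end{lemma}

\begin{proof}
Any fixed point has the form $y=C+v$ with $0<v<H$. For such $v$, put
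\[
\Theta_r(v)=\frac{\log(H/v)}{\pi+re^{-r(C+v)}},\qquad \Gamma_r(v)=\frac{r^2v\log(H/v)}{\pi e^{r(C+v)}+r}.
\]
Then $f_{r,\theta}(C+v)-(C+v)$ has the sign of $\Theta_r(v)-\theta$. At a fixed point, $f'_{r,\theta}(C+v)=\Gamma_r(v)$. Moreover,
\begin{equation}\label{logTheta}
\frac{d}{dv}\log\Theta_r(v)=\frac{\Gamma_r(v)-1}{v\log(H/v)} .
\end{equation}
We have $\Gamma_0=0$. For $r>0$ and $w=rv$, the difference $\Gamma_r(v)-1$ has the sign of
\[
\log H-\Big[\log w+\frac1w-\log r+\frac{\pi e^{rC}}{r}\cdot\frac{e^w}{w}\Big].
\]
Both $\log w+1/w$ and $e^w/w$ are minimized at $w=1$. So the minimum of the bracket over $w>0$ is
\[
Q(r)=1-\log r+\frac{\pi e^{1+rC}}{r}.
\]
This is a strictly convex function of $\log r$, and $r^2Q'(r)=\pi(rC-1)e^{1+rC}-r$. Choose $C>1/r_*$ so that
\[
\pi(r_*C-1)e^{1+r_*C}=r_* .
\]
Then $Q$ is strictly decreasing on $(0,r_*]$ and strictly increasing on $[r_*,\infty)$. We can therefore choose $H$ with
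\[
Q(r_*)<\log H<\inf\{Q(r):\ r>0,\ |r-r_*|\ge\delta\}.
\]
If $r\ge0$ and $|r-r_*|\ge\delta$, then $\Gamma_r<1$ on $(0,H)$, and $\Theta_r$ is strictly decreasing by \eqref{logTheta}. This proves (ii).

Let $v_*=1/r_*$. We have $\log v_*<Q(r_*)<\log H$, so $v_*\in(0,H)$ and $\Gamma_{r_*}(v_*)>1$. Thus $\Theta_{r_*}$ is strictly increasing near $v_*$. Part (i) follows on taking $\theta_*=\Theta_{r_*}(v_*)$, with $y_1$ slightly below $C+v_*$ and $y_2$ slightly above it.
\end{proof}

\subsubsection{Choice of the data}
Let $\pi_h$ and $r_h$ be the $p_1$- and $p_0$-coordinates of $\bp^{(h)}$, labelled so that $\pi_1<\dots<\pi_m$. Decreasing $\delta$ only strengthens the theorem, so we assume that $\delta\le\pi_1$. Then Lemma~\ref{lem:local} applies at each $\bp^{(h)}$.

Let $C_h,H_h,\theta_h$ be given by Lemma~\ref{lem:scalar} for $(\pi_h,r_h,\delta)$. For $h=1,\dots,m$ in this order, choose $c_h>0$, smaller than $c_{h-1}$ if $h>1$, so that $\rho_h\sum_{h'<h}(A_{h'}+V_{h'})\le C_h$. Then define $V_h\ge0$ and $A_h>0$ by
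\[
\rho_hS_h=C_h,\qquad \rho_hA_h=H_h .
\]
With $\chi=\chi_N$, the second limit in Lemma~\ref{lem:limits} becomes
\begin{equation}\label{scaled}
\rho_hN\,\psi(\eps_hz)\to C_h+H_he^{-\theta_hz}.
\end{equation}
Once $h$ is fixed, $f_{r,\theta}$ denotes the function of Lemma~\ref{lem:scalar} formed with $\pi_h$, $C_h$ and $H_h$.

\subsubsection{Proof of part (i)}
Let $\bp=\bp^{(h)}$. With $y_1<y_2$ as in Lemma~\ref{lem:scalar}(i), put $a=y_1/(\rho_hN)$ and $b=y_2/(\rho_hN)$. Recall that $L^{(\nu)}\le L$ and $U^{(\nu)}\ge U$ entrywise, and that $\ell_{2,2}^{(\nu)}\le\psi(p)$. By \eqref{rec},
\begin{align*}
\ell^{(\nu)}_{1,2}\le a\quad&\Longrightarrow\quad\ell^{(\nu+2)}_{1,2}\le a':=\psi\big(pu_{2,2}+r\psi(p+ra+q\ell_{1,1})\big),\\
u^{(\nu)}_{1,2}\ge b\quad&\Longrightarrow\quad u^{(\nu+2)}_{1,2}\ge b':=\psi\big(p\psi(p)+r\psi(p+rb)\big).
\end{align*}
The only exposed pair is $(1,2)$. Thus Lemma~\ref{lem:local}(i) gives $\ell_{1,1}=O(N^{-2})$ and $u_{2,2}=\psi(p+O(N^{-2}))$. By Lemma~\ref{lem:limits} and \eqref{scaled},
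\[
\rho_hNa'\to f_{r_h,\theta_h}(y_1)<y_1,\qquad \rho_hNb'\to f_{r_h,\theta_h}(y_2)>y_2 .
\]
So $a'\le a$ and $b'\ge b$ for large $N$. Induction on $\nu$ gives $\ell_{1,2}\le a<b\le u_{1,2}$, and hence $d_{1,2}>0$.

\subsubsection{Proof of part (ii)}
Suppose that (ii) fails for infinitely many $N$, at points $(q_N,r_N,p_N)\in\D_3(\chi_N)$. By Lemma~\ref{lem:local}, we may pass to a subsequence along which, for a fixed $h$,
\[
N(p_N-\pi_h)\to\sigma,\qquad r_N\to r,\qquad\rho_hN\ell_{1,2}\to y_-,\qquad\rho_hNu_{1,2}\to y_+,
\]
with all limits finite. These points are at distance at least $\delta$ from $\bp^{(h)}$, so $|r-r_h|\ge\delta$.

All entries of $L$ and $U$ other than the $(1,2)$ entries are $O(N^{-2})$. Hence $\tau_{2,2}(L)$ and $\tau_{2,2}(U)$ both equal $\pi_h+(\sigma+o(1))/N$, while
\[
N\big(\tau_{2,1}(L)-\pi_h\big)\to\sigma+ry_-/\rho_h,\qquad N\big(\tau_{2,1}(U)-\pi_h\big)\to\sigma+ry_+/\rho_h .
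\]
By \eqref{fix} and the first limit in Lemma~\ref{lem:limits},
\[
\tau_{1,2}(U)/\eps_h\to e^{-\rho_h\sigma}(\pi_h+re^{-ry_-}),\qquad \tau_{1,2}(L)/\eps_h\to e^{-\rho_h\sigma}(\pi_h+re^{-ry_+}).
\]
Put $\theta=\theta_he^{-\rho_h\sigma}$. By \eqref{fix} and \eqref{scaled}, both $y_-$ and $y_+$ are fixed points of $f_{r,\theta}$. Lemma~\ref{lem:scalar}(ii) shows that they have a common value $y$, and that
\[
f'_{r,\theta}(y)=r^2\theta(y-C_h)e^{-ry}<1 .
\]

It remains to show that the draw probabilities vanish exactly for large $N$. Since $y_-=y_+$, each of the intervals defining $s_{1,2}$ and $s_{2,1}$ shrinks to a point after the above rescaling. The convergence of derivatives in Lemma~\ref{lem:limits} gives
\[
\limsup N\eps_h\,s_{1,2}\le\frac{\theta_h(y-C_h)}{\rho_h},\qquad\limsup\frac{s_{2,1}}{N\eps_h}\le\rho_he^{-\rho_h\sigma-ry}.
\]
So $\limsup s_{1,2}s_{2,1}\le\theta(y-C_h)e^{-ry}$. Since $s_{1,1}$ and $s_{2,2}$ are $O(1/N)$, \eqref{chord} and \eqref{e3} give $d_{1,1}=O(1/N)\,d_{1,2}$ and $d_{2,2}=O(1/N)\,d_{2,1}$. The other two relations then give
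\[
d_{1,2}\le s_{1,2}(r+o(1))\,d_{2,1},\qquad d_{2,1}\le s_{2,1}(r+o(1))\,d_{1,2}.
\]
Hence $d_{1,2}\le(f'_{r,\theta}(y)+o(1))\,d_{1,2}$, which forces $d_{1,2}=0$ for large $N$ in the subsequence. Then $d_{2,1}$, $d_{1,1}$ and $d_{2,2}$ vanish as well, a contradiction. Thus (i) and (ii) both hold for all large $N$.\qed

\subsection{Proof of Corollary~\ref{cor}}
For (i), apply Theorem~\ref{thm:strips} with $m=1$, $\pi_1=p_1'$, and $\min\{\delta,p_0'\}$ in place of $\delta$. All the $d_{i,j}$ are positive at $\bp'$ by the last sentence of \S\ref{sec:model}.

For (ii), let $\pi_1<\dots<\pi_m$ be values taken by $p_1$ on the segment. Apply Theorem~\ref{thm:strips} with $\delta$ smaller than $\pi_1$, than the minimum of $p_0$ on the segment, and than each $(\pi_{h+1}-\pi_h)/2$. The draw region contains the $m$ corresponding points of the segment, and it misses every line $p_1=(\pi_h+\pi_{h+1})/2$.

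For (iii), let $K$ be the closed set. Choose a finite set of interior points, with distinct $p_1$-coordinates, within Hausdorff distance $\delta$ of $K$, and apply Theorem~\ref{thm:islands}. Points with $p_{-1}>1-\delta$ are within $\delta$ of the corner, which lies in $K$. So $\D_3(\chi)$ is within Hausdorff distance $2\delta$ of $K$.\qed

\subsection{Proof of Theorem~\ref{thm:ineq}}
If $i\le i'$ and $j\ge j'$, then
\[
d_{i,j}\,e_{i',j'}\ge d_{i',j'}\,e_{i,j}.
\]
Indeed, both sides vanish if $e_{i,j}e_{i',j'}=0$. Otherwise the inequality says that $s_{i,j}\ge s_{i',j'}$, which follows from the ordering and the convexity of $\psi$. We apply it to $(1,2)$ and $(1,1)$, to $(2,2)$ and $(2,1)$, and to $(1,2)$ and $(2,1)$. By \eqref{e3}, this gives
\begin{align}
p\,(d_{1,2}^2-d_{1,1}d_{2,2})&\ge r\,d_{1,1}(d_{2,1}-d_{1,2}),\label{i1}\\
q\,(d_{1,1}d_{2,2}-d_{2,1}^2)&\ge r\,d_{2,2}(d_{2,1}-d_{1,2}),\label{i2}\\
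q\,d_{1,1}d_{1,2}&\ge r\,(d_{2,1}^2-d_{1,2}^2)+p\,d_{2,1}d_{2,2}.\label{i3}
\end{align}
Suppose that $d_{2,1}>d_{1,2}$. We claim that $p,q>0$. If $r=0$, this holds because there are no draws when $p=1$ or $q=1$. If $r>0$, then \eqref{i3} gives $qd_{1,1}>0$, and then \eqref{i1} gives $p>0$. Now \eqref{i1} and \eqref{i2} yield $d_{1,2}^2\ge d_{1,1}d_{2,2}\ge d_{2,1}^2$, a contradiction.\qed

\end{document}
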